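# Short parallel paths and the cardinality of EMPs for local and unit-delay identifiability of directed acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To identify a dynamical network with $n$ nodes, an Excitation and Measurement Pattern (EMP) must excite or measure every node. We ask which parallel paths can force a node of a Directed Acyclic Graph (DAG) to be both excited and measured. We show that only parallel paths of length at most two can do so, for two notions of identifiability: generic local identifiability, and global identifiability among strictly proper networks when the first impulse response coefficients are generic. If $\tau$ nodes meet the interior of every pair of such short paths, a maximum weight matching yields an EMP of cardinality $n+\tau$. For generic identifiability with arbitrary proper modules we prove the same bound when no path of length two is parallel to a path of length three. For the other DAGs we prove it with an explicit additional term, whose necessity remains open.

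## 1 Introduction

In a dynamical network, node signals are linked by transfer functions, called modules, along the edges of a known digraph [1]. Whether the modules can be recovered from data depends on the digraph and on the choice of excited and measured nodes. The question is well understood when all nodes are excited or all are measured [2,3].

Without that assumption, one must choose an Excitation and Measurement Pattern (EMP). Every node has to be excited or measured [4], so the cardinality of a valid EMP is $n$ plus the number of nodes that are both. Minimal EMPs are known for trees [4], loops [5] and Parallel Paths Networks (PPNs) [6,7]. For Directed Acyclic Graphs (DAGs), Cheng, Shi, Lestas and Van den Hof [8] give sufficient conditions for validity and a synthesis based on trees and anti-trees. Mapurunga, Gevers and Bazanella [7] give a synthesis based on induced trees and PPNs. The latter can return a cardinality of $2n-O(1)$ when $n$ is achievable, as Section 7 shows.

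Our starting point is Theorem 3.3 of [7]. It can be restated as follows: if $K$ of the paths of a PPN have length at most two, then a minimal EMP has cardinality
$$n+\max(K-1,0).\tag{1}$$
In an isolated PPN, longer paths therefore cost nothing. They do constrain the EMP, however. For instance, a path of length three that is parallel to an edge needs an excited interior node at or before a measured one [6]. In a DAG, a node may lie in many PPNs, and their requirements may conflict. This raises the following question.

> *Suppose that only the nodes of a set $\mathcal D$ may be both excited and measured, and that this is enough for each PPN of a DAG taken in isolation. Is it enough for the whole DAG?*

We prove that the answer is yes for generic local identifiability, in the sense of Legat and Hendrickx [9]. It is also yes for global identifiability among strictly proper networks, when the first impulse response coefficients are generic. For these two notions we obtain three consequences.

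* Every DAG has an identifying EMP of cardinality $n+\tau$, where $\tau$ is the least number of nodes that meet the interior of every pair of parallel paths of length at most two.
* Cardinality $n$ is achievable for a DAG and all its subdigraphs if and only if no two nodes are joined by two paths of length at most two. Such digraphs are called 2-geodetic [10]. They can have $\lfloor n^2/4\rfloor$ edges.
* Formula (1) extends to an exact formula for every DAG in which the interior nodes of these short parallel paths carry no other edges.

Local identifiability does not imply global identifiability in general [11]. We therefore treat separately the notion used in [7], which allows arbitrary proper modules. For it we prove the same statements when no path of length two is parallel to a path of length three, which covers all layered DAGs. For the remaining DAGs our bound has one extra unit for each node that we call blocked. We do not know whether these extra units are ever needed.

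The main new tool is a weighted matching whose tails are the nodes to excite. Matchings are a classical way of placing inputs for structural controllability [12], although there the unmatched nodes are driven. We also use two established ideas: vertex-disjoint paths give generic rank [2], and local identifiability can be studied by assigning an excited and a measured node to each unknown edge [13].

Section 2 fixes the setting. Section 3 shows why short PPNs have a cost and how to remove them. Section 4 decomposes a DAG without short PPNs into stars. Section 5 presents the algorithms and the main theorems. Sections 6 and 7 give examples, and Section 8 concludes.

## 2 Definitions, Notations and Preliminaries

Let $\mathcal G(\mathcal V,\mathcal E)$ be a DAG with $n$ nodes. All digraphs and subdigraphs are assumed to have no isolated node. The nodes are labeled $1,\dots,n$ so that $u<v$ for each edge $(u,v)$. We call $u$ the tail of this edge and $v$ its head. The set of in-neighbors of $v$ is $\mathcal N_v^-$. A node that is neither a source nor a sink is *internal*. The length of a path is its number of edges.

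The network is
$$w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t).$$
The matrix $G(z)$ is proper, rational and *consistent* with $\mathcal G$, meaning that $G_{vu}=0$ unless $(u,v)\in\mathcal E$. The matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The pair $(\mathcal B,\mathcal C)$ is an EMP, and its cardinality is $|\mathcal B|+|\mathcal C|$. The data are
$$M=CTB,\qquad T=(I-G)^{-1}.$$
The *gain* of a path is the product of its modules, and $T_{vu}$ is the sum of the gains of all paths from $u$ to $v$. For a second consistent matrix $\tilde G$ we write $\tilde T$ and $\tilde M$. One may require all networks to be stable without affecting any result below.

**Definition 1.** An EMP is

* **valid** [2,7] if, for every rational parametrization $G(P,z)$ and almost all $P$, the equality $\tilde M=M$ implies $\tilde G=G$. As in [2], the modules are parametrized independently and each has a free gain factor.
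* **locally valid** [9] if almost every constant complex consistent matrix $G$ has a neighborhood in which $\tilde M=M$ implies $\tilde G=G$.
* **delay-valid** if there is a nonzero polynomial $\varphi$ in $|\mathcal E|$ variables with the following property. Whenever $G$ and $\tilde G$ are strictly proper and $A=\lim_{z\to\infty}zG(z)$ satisfies $\varphi(A)\neq0$, the equality $\tilde M=M$ implies $\tilde G=G$.

Delay-validity is a global property. It concerns networks whose modules respond after one sample, and it puts no bound on the orders of $G$ or $\tilde G$.

A nonzero polynomial in the modules is a nonzero rational function of $z$ for almost all $P$. To see this, fix all parameters except the gain factors, evaluate at a real point that is neither a pole nor a zero of any module, and apply Fubini's theorem. In proving validity, we may thus assume that finitely many given nonzero polynomials in the modules of $G$ do not vanish.

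## 3 Short parallel paths networks, covers and split digraphs

A PPN consists of two or more paths with a common first node and a common last node, and no other node in common [6]. Its remaining nodes are its *interior* nodes. A PPN of $\mathcal G$ is any subdigraph of this form, not necessarily induced.

**Definition 2.** A **$(k,l)$-PPN** is a PPN with two paths, of lengths $k$ and $l$. The $(1,2)$-PPNs and the $(2,2)$-PPNs are called **short**. A **cover** of $\mathcal G$ is a set of internal nodes that contains an interior node of every short PPN of $\mathcal G$. The least size of a cover is $\tau(\mathcal G)$.

Thus $\mathcal G$ has no short PPN exactly when any two nodes are joined by at most one path of length at most two.

For valid EMPs, part (a) of the next lemma is in [4], and part (b) is in [6] for an isolated PPN. We give a proof that covers embedded PPNs and all three notions.

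**Lemma 3.1.** *Let $(\mathcal B,\mathcal C)$ be valid, locally valid or delay-valid.*

*(a) $\mathcal B\cup\mathcal C=\mathcal V$.*

*(b) If each interior node of a short PPN has exactly one incoming and one outgoing edge in $\mathcal G$, then one of these nodes is in $\mathcal B\cap\mathcal C$.*

**Proof.** Let all modules of $G$ be nonzero.

(a) Suppose $v\notin\mathcal B\cup\mathcal C$. Multiplying the modules entering $v$ by $1+\lambda$ and dividing those leaving $v$ by $1+\lambda$ leaves $M$ unchanged.

(b) Suppose that no interior node is in $\mathcal B\cap\mathcal C$. Mark one edge on each of the two paths. On a path of length one, mark its edge. On a path of length two, mark the first edge if the middle node is not measured, and the second edge otherwise. A path from $\mathcal B$ to $\mathcal C$ that uses a marked edge must then contain the whole corresponding path of the PPN. Hence the marked modules enter $M$ only through the sum $g_1+g_2$ of the two gains. Multiplying them by $1+\lambda g_2$ and $1-\lambda g_1$, respectively, preserves this sum.

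In both cases a small real $\lambda\ne0$ gives $\tilde G\neq G$, arbitrarily close to $G$, with $\tilde M=M$. Strict properness and stability are preserved. This contradicts each notion of validity. ∎

Let $\mathcal D$ be a set of internal nodes. The **split digraph** $\mathcal G^{\mathcal D}$ is obtained by replacing each $d\in\mathcal D$ by a sink $d^-$, which receives the incoming edges of $d$, and a source $d^+$, which emits its outgoing edges. It is a DAG with the same edges and modules as $\mathcal G$.

A copy $d^\pm$ cannot be interior to a path, and there is no path from $d^+$ to $d^-$. Every $(k,l)$-PPN of $\mathcal G^{\mathcal D}$ therefore comes from a $(k,l)$-PPN of $\mathcal G$ with no interior node in $\mathcal D$. In particular, if $\mathcal D$ is a cover, then $\mathcal G^{\mathcal D}$ has no short PPN.

We call an EMP **simple** if $\mathcal B$ and $\mathcal C$ partition the nodes, with all sources in $\mathcal B$ and all sinks in $\mathcal C$. Given a simple EMP of $\mathcal G^{\mathcal D}$, identifying $d^+$ and $d^-$ with $d$ gives the *merged* EMP of $\mathcal G$. It has $\mathcal B\cap\mathcal C=\mathcal D$ and cardinality $n+|\mathcal D|$.

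**Lemma 3.2.** *If a simple EMP of $\mathcal G^{\mathcal D}$ is valid, locally valid or delay-valid, then the merged EMP of $\mathcal G$ has the same property.*

**Proof.** Index the data matrix $M'$ of $\mathcal G^{\mathcal D}$ by $\mathcal C\times\mathcal B$. Let $J$ be the $\mathcal B\times\mathcal C$ matrix with $J_{bc}=1$ if $b=c$ and $J_{bc}=0$ otherwise, and put $N=M-J^{\top}$. Then $N_{cb}$ sums the gains of the paths of positive length from $b$ to $c$, and $M'_{cb}$ sums those with no interior node in $\mathcal D$. Cutting each remaining path at its last interior node in $\mathcal D$ gives $N=M'+M'JN$. Since $JN$ is strictly triangular,
$$M'=N(I+JN)^{-1}.$$
Thus $\tilde M=M$ implies $\tilde M'=M'$, and the three assertions follow. ∎

## 4 Decomposing a DAG into stars

Throughout this section, $\mathcal G$ has no short PPN. We first give two sufficient conditions on a simple EMP. We then show that the first of them can always be met.

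**Definition 3.** An **anchor map** for a simple EMP is a map $p$ with $p(b)=b$ for $b\in\mathcal B$ and $p(c)\in\mathcal N_c^-\cap\mathcal B$ for $c\in\mathcal C$. It may be left undefined at sinks. Let $(v,j)$ be an edge with $v\in\mathcal B$ and $j\in\mathcal C$. A **collision** at $(v,j)$ is a pair of nodes $u\in\mathcal N_v^-$, $w\in\mathcal N_j^-$ with $p(u)=p(w)$.

The nodes with a given anchor form a star, with an excited center and measured leaves.

**Lemma 4.1.** *Let $p$ be an anchor map.*

*(a) For every node $v$, the map $p$ is injective on $\mathcal N_v^-$.*

*(b) Let $u,w$ be a collision at $(v,j)$, and let $i=p(u)=p(w)$. Then $u\in\mathcal C$ and $w\notin\{u,v\}$. Moreover, either $w=i$ and $i\to u\to v\to j$ forms a $(1,3)$-PPN with $i\to j$, or $w\in\mathcal C$ and it forms a $(2,3)$-PPN with $i\to w\to j$.*

**Proof.** For each edge $(x,y)$ there is a path of length at most two from $p(x)$ to $y$ that ends with $(x,y)$. Two in-neighbors of $v$ with the same anchor would therefore give a short PPN. This proves (a).

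For (b), we have $i\le u<v=p(v)$, so $w\neq v$. If $u=i$, then $i\to v\to j$ and the path from $i$ ending with $(w,j)$ form a short PPN. Hence $u\in\mathcal C$ and $(i,u)\in\mathcal E$. If $w=u$, then $u\to v\to j$ and $u\to j$ form a short PPN. Finally, $w=i$ if $w\in\mathcal B$, and $(i,w)\in\mathcal E$ if $w\in\mathcal C$. ∎

**Theorem 4.1.** *Consider a simple EMP with an anchor map $p$. Suppose that for each internal $b\in\mathcal B$ there is $x\in\mathcal C$ with $p(x)=b$ and no collision at $(b,x)$. Then the EMP is locally valid and delay-valid.*

**Proof.** Let $A$ be a constant consistent matrix and let $S=A_{\mathcal C\mathcal B}$. Define row vectors $\beta_u$, indexed by $\mathcal B$, and column vectors $\gamma_v$, indexed by $\mathcal C$, by
$$\beta_u=\begin{cases}e_u^\top,&u\in\mathcal B,\\ \text{row $u$ of }S,&u\in\mathcal C,\end{cases}\qquad
\gamma_v=\begin{cases}e_v,&v\in\mathcal C,\\ \text{column $v$ of }S,&v\in\mathcal B.\end{cases}$$

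**Part 1.** We find an $A$ for which the matrices $\gamma_v\beta_u$, $(u,v)\in\mathcal E$, are linearly independent. Put $A_{c,p(c)}=1$ for each $c\in\mathcal C$ at which $p$ is defined, and set all other entries to zero. Then $\beta_u=e_{p(u)}^\top$ for every tail $u$ of an edge. Suppose that
$$\sum_{(u,v)\in\mathcal E}\xi_{vu}\gamma_v\beta_u=0.\tag{2}$$
Let $b\in\mathcal B$ be internal, and let $x$ be as in the hypothesis. Entry $x$ of $\gamma_v$ is $1$ for $v\in\{b,x\}$ and $0$ otherwise. Row $x$ of (2) is therefore
$$\sum_{u\in\mathcal N_b^-}\xi_{bu}e_{p(u)}^\top+\sum_{w\in\mathcal N_x^-}\xi_{xw}e_{p(w)}^\top=0 .$$
These unit vectors are distinct, by Lemma 4.1(a) and the absence of collisions. Hence $\xi$ vanishes on every edge whose head is in $\mathcal B$. For the other edges, $\gamma_v\beta_u=e_ve_{p(u)}^\top$, and these matrices are distinct by Lemma 4.1(a). So $\xi=0$.

Consequently, the matrix whose columns are the vectorized $\gamma_v\beta_u$ has an $|\mathcal E|\times|\mathcal E|$ minor $\varphi(A)$ that is a nonzero polynomial.

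**Part 2.** Let $G=z^{-1}A+O(z^{-2})$ with $\varphi(A)\ne0$, and let $\tilde G=z^{-1}\tilde A+O(z^{-2})$ satisfy $\tilde M=M$. We have $T=I+z^{-1}A+O(z^{-2})$, and likewise for $\tilde T$. Comparing the coefficients of $z^{-1}$ in $M$ and $\tilde M$ gives $\tilde A_{\mathcal C\mathcal B}=A_{\mathcal C\mathcal B}$. Let $h_{vu}\in\{0,1,2\}$ count how many of the conditions $u\in\mathcal C$ and $v\in\mathcal B$ hold. Then
$$\tilde T_{\mathcal Cv}T_{u\mathcal B}=z^{-h_{vu}}\big(\gamma_v\beta_u+O(z^{-1})\big).\tag{3}$$
With $\Delta=\tilde G-G$, the identity $\tilde T-T=\tilde T\Delta T$ gives
$$\sum_{(u,v)\in\mathcal E}\Delta_{vu}\,\tilde T_{\mathcal Cv}T_{u\mathcal B}=0.\tag{4}$$
Suppose $\Delta\neq0$. Let $k$ be the least integer such that some $z^{-h_{vu}}\Delta_{vu}$ has a nonzero coefficient of $z^{-k}$, and denote these coefficients by $\xi_{vu}$. By (3), the coefficient of $z^{-k}$ in (4) is a relation (2) with $\xi\ne0$. This contradicts $\varphi(A)\neq0$. The EMP is thus delay-valid.

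**Part 3.** The matrices $T_{\mathcal Cv}T_{u\mathcal B}$ are the partial derivatives of $M$ with respect to the modules. Take $\varphi(A)\neq0$ and apply (3) with $\tilde G=G=z^{-1}A$. It shows that these derivatives are independent at the constant matrix $A/z_0$, for large $z_0$. Their entries are polynomials in the modules, so they are independent at almost every constant $G$. At such a $G$, the map $G\mapsto M$ has an injective differential and is locally injective. ∎

The second condition gives validity for arbitrary modules.

**Theorem 4.2.** *Consider a simple EMP with an anchor map $p$. Suppose that each internal $b\in\mathcal B$ has an out-neighbor $x\in\mathcal C$ such that there is no collision at $(b,x)$ and $b$ is the largest element of $\mathcal N_x^-\cap\mathcal B$. Then the EMP is valid.*

**Proof.** Write $t_v=T_{v\mathcal B}$. Let $\varepsilon_v=e_v^\top$ for $v\in\mathcal B$ and $\varepsilon_v=0$ for $v\in\mathcal C$. Then
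$$t_v=\varepsilon_v+\sum_{u\in\mathcal N_v^-}G_{vu}t_u.\tag{5}$$
If $p$ is defined and injective on a set $X$, then $\det T_{X,p(X)}$ is a nonzero polynomial in the modules. Indeed, at the matrix $A$ of Part 1 above we have $t_u=e_{p(u)}^\top$ for $u\in X$. We may thus assume that the rows $t_u$, $u\in X$, are independent over $\mathbb R(z)$ for all such $X$, and that no module of $G$ is zero.

Let $\tilde M=M$. Then $\tilde t_v=t_v$ for all measured nodes and all sources. We prove the same for the internal $b\in\mathcal B$, in increasing order. Let $x$ be as in the hypothesis. Substituting (5) for $b$ into (5) for $x$ gives
$$t_x=G_{xb}\varepsilon_b+\sum_{u\in\mathcal N_b^-}G_{xb}G_{bu}t_u+\sum_{w\in\mathcal N_x^-\setminus\{b\}}G_{xw}t_w.\tag{6}$$
Each $u$ and $w$ in (6) is measured or smaller than $b$. By induction, (6) also holds with the same rows and with the coefficients taken from $\tilde G$.

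The sets $\mathcal N_b^-$ and $\mathcal N_x^-$ are disjoint, and $p$ is injective on their union. The rows indexed by this union are therefore independent. By (5), they remain so when $t_b$ is replaced by $\varepsilon_b$. The coefficients in (6) are thus unique. We get $\tilde G_{xb}=G_{xb}\neq0$, then $\tilde G_{bu}=G_{bu}$ for all $u$, and hence $\tilde t_b=t_b$.

Now $\tilde t_v=t_v$ for every $v$, so (5) gives $\sum_{u\in\mathcal N_v^-}(\tilde G_{vu}-G_{vu})t_u=0$. These rows are independent by Lemma 4.1(a). Hence $\tilde G=G$. ∎

We now construct the stars. A *matching* is a set of edges no two of which share a node. A node is *matched* if it is an end of one of these edges. Let $a(v)$ be the smallest in-neighbor of $v$, with $a(v)=0$ for a source. Note that $a(v)<v$. Give the edge $(u,v)$ the weight
$$\omega(u,v)=n^2\big(a(u)+a(v)\big)-u.\tag{7}$$
The tails of a matching sum to less than $n^2$. A matching of maximum weight therefore maximizes
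$$\Phi=\sum_{v\text{ matched}}a(v),$$
and among the matchings that do so it minimizes the sum of the tails.

**Theorem 4.3.** *Let $\mathcal G$ be a DAG without short PPNs, and let $\mu$ be a matching of maximum weight for (7). Excite the sources of $\mathcal G$ and the tails of $\mu$, and measure all other nodes. This EMP is simple and satisfies the hypothesis of Theorem 4.1.*

**Proof.** A sink is neither a source nor a tail, so the EMP is simple. A measured node $c$ is either the head of an edge $(b,c)\in\mu$, or it is unmatched and not a source. Put $p(c)=b$ in the first case and $p(c)=a(c)$ in the second. Put $p(b)=b$ on $\mathcal B$.

**Part 1.** We show that $p$ is an anchor map. Let $c\in\mathcal C$ be unmatched, and let $y=a(c)\ge1$. If $y$ were unmatched, adding $(y,c)$ to $\mu$ would increase $\Phi$. If $y$ were the head of $(x,y)\in\mu$, replacing this edge by $(y,c)$ would change $\Phi$ by $y-a(x)>0$. So $y$ is a tail of $\mu$, and $y\in\mathcal B$.

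**Part 2.** Each internal excited node $v$ is the tail of an edge $(v,j)\in\mu$, and $p(j)=v$. Suppose that $u,w$ is a collision at $(v,j)$, with $i=p(u)=p(w)$. By Lemma 4.1(b), $u\in\mathcal C$ and $w\notin\{u,v\}$. A measured node with anchor $i$ is either matched to $i$, or is unmatched and has smallest in-neighbor $i$. There are three cases.

*Case 1: $w=i$ and $(i,u)\in\mu$.* Replace $(i,u)$ and $(v,j)$ by $(i,j)$ and $(u,v)$. The matched nodes are unchanged. The sum of the tails decreases by $v-u>0$.

*Case 2: $w=i$ and $u$ is unmatched.* Replace $(v,j)$ by $(u,v)$. This changes $\Phi$ by $a(u)-a(j)=i-a(j)$, which is nonnegative because $i\in\mathcal N_j^-$. The sum of the tails again decreases by $v-u$.

*Case 3: $w\in\mathcal C$.* At most one of $(i,u)$ and $(i,w)$ belongs to $\mu$. Remove that edge if there is one, remove $(v,j)$, and add $(u,v)$ and $(w,j)$. The result is a matching. At least one of $u,w$ was unmatched, and it now adds $i$ to $\Phi$. The only node that can have become unmatched is $i$. So $\Phi$ increases by at least $i-a(i)>0$.

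Each case contradicts the choice of $\mu$. ∎

## 5 Design algorithms of an EMP for a DAG

From now on $\mathcal G$ is an arbitrary DAG. We state two algorithms, each followed by the theorem that justifies it.

---
**Algorithm 1.** Synthesis of a locally valid and delay-valid EMP

**Input:** a DAG $\mathcal G$ and a cover $\mathcal D$.

1. Form $\mathcal G^{\mathcal D}$ and label its nodes in topological order.
2. Compute a matching of $\mathcal G^{\mathcal D}$ of maximum weight for (7), with $n$ replaced by $n+|\mathcal D|$.
3. Excite the sources of $\mathcal G^{\mathcal D}$ and the tails of the matching. Measure all other nodes.
4. Return the merged EMP.
---

**Theorem 5.1.** *For every DAG and every cover $\mathcal D$, Algorithm 1 returns in polynomial time a locally valid and delay-valid EMP with $\mathcal B\cap\mathcal C=\mathcal D$. In particular, every DAG has such an EMP of cardinality $n+\tau(\mathcal G)$.*

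**Proof.** The digraph $\mathcal G^{\mathcal D}$ has no short PPN. Apply Theorems 4.3 and 4.1 to it, and then Lemma 3.2. Step 2 takes polynomial time by Edmonds' algorithm [14]. ∎

**Comment:** A cover of size at most $2\tau(\mathcal G)$ can be found by the standard approximation for vertex cover. First take the interior node of each $(1,2)$-PPN, since every cover contains it. Then, while some $(2,2)$-PPN is not met, take both of its interior nodes.

For arbitrary modules we need one more notion.

**Definition 4.** An edge is **shadowed** if it is the last edge of the longer path of a $(1,3)$-PPN or a $(2,3)$-PPN. An internal node is **blocked** if all its incoming edges are shadowed.

**Lemma 5.1.** *A blocked node is the last node of a $(2,3)$-PPN.*

**Proof.** Let $b$ be the smallest in-neighbor of a blocked node $x$. If a $(1,3)$-PPN shadowed $(b,x)$, its first node would be an in-neighbor of $x$ smaller than $b$. So $(b,x)$ is shadowed by a $(2,3)$-PPN. ∎

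---
**Algorithm 2.** Synthesis of a valid EMP

**Input:** a DAG $\mathcal G$ and a cover $\mathcal D$.

1. Let $\mathcal X$ be the set of blocked nodes of $\mathcal G^{\mathcal D}$. Form $\mathcal H=\mathcal G^{\mathcal D\cup\mathcal X}$ and label its nodes in topological order.
2. For each internal node $x$ of $\mathcal H$, let $\pi(x)$ be the smallest in-neighbor for which $(\pi(x),x)$ is not shadowed in $\mathcal H$.
3. Initialize $\mathcal B$ with the sources of $\mathcal H$.
4. Visit the internal nodes $b$ of $\mathcal H$ in decreasing order. Add $b$ to $\mathcal B$ if some internal node $x\notin\mathcal B$ has $\pi(x)=b$ and has no in-neighbor in $\mathcal B$ larger than $b$.
5. Measure the nodes of $\mathcal H$ outside $\mathcal B$, and return the merged EMP.
---

**Theorem 5.2.** *For every DAG and every cover $\mathcal D$, Algorithm 2 returns in polynomial time a valid EMP with $\mathcal B\cap\mathcal C=\mathcal D\cup\mathcal X$. If $\mathcal G$ has no $(2,3)$-PPN, then $\mathcal X=\emptyset$, and $\mathcal G$ has a valid EMP of cardinality $n+\tau(\mathcal G)$.*

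**Proof.** Splitting creates no PPN. Hence $\mathcal H$ has no short PPN and no blocked node, and step 2 is well defined. The EMP built on $\mathcal H$ is simple. When $b$ is visited, the status of every larger node is final.

Let $x$ be a measured internal node of $\mathcal H$. If $\pi(x)$ is a source, it is excited. Otherwise, when $\pi(x)$ is visited, either $x$ already has an excited in-neighbor or $\pi(x)$ becomes excited. In all cases $x$ has an excited in-neighbor, so an anchor map exists.

Let $b$ be an excited internal node, and let $x$ be the node that caused its addition. Then $x$ is measured and $b$ is its largest excited in-neighbor. The edge $(b,x)$ is not shadowed, so it has no collision, by Lemma 4.1(b). Theorem 4.2 and Lemma 3.2 now give validity.

Shadowed edges are found by inspecting subdigraphs with at most five nodes, so the running time is polynomial. The last assertion follows from Lemma 5.1. ∎

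A $(2,3)$-PPN is a cycle of length five in the underlying undirected graph. The last assertion of Theorem 5.2 therefore applies whenever that graph is bipartite. This includes every layered DAG, that is, every DAG whose edges join consecutive layers.

We can now answer the question of the Introduction.

**Corollary 5.1.** *For a set $\mathcal D$ of internal nodes of a DAG $\mathcal G$, the following are equivalent.*

1. *$\mathcal D$ is a cover.*
2. *Every PPN of $\mathcal G$, taken in isolation, has a valid EMP with $\mathcal B\cap\mathcal C\subseteq\mathcal D$.*
3. *Every subdigraph of $\mathcal G$, including $\mathcal G$ itself, has a locally valid EMP with $\mathcal B\cap\mathcal C\subseteq\mathcal D$.*
4. *Every subdigraph of $\mathcal G$ has a delay-valid EMP with $\mathcal B\cap\mathcal C\subseteq\mathcal D$.*

*If $\mathcal G$ has no $(2,3)$-PPN, they are also equivalent to:*

5. *Every subdigraph of $\mathcal G$ has a valid EMP with $\mathcal B\cap\mathcal C\subseteq\mathcal D$.*

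**Proof.** Each of statements 2–5 implies statement 1, by Lemma 3.1(b) applied to each short PPN in isolation.

Conversely, let $\mathcal D$ be a cover. The nodes of $\mathcal D$ that are internal in a given subdigraph form a cover of that subdigraph. Theorem 5.1 then gives statements 3 and 4, and Theorem 5.2 gives statement 5. In a PPN, split or not, each internal node has a single in-neighbor and so is not blocked. Theorem 5.2 therefore also gives statement 2. ∎

The next result extends formula (1). Let $K_{ij}$ be the number of paths of length one or two from $i$ to $j$.

**Corollary 5.2.** *Suppose that each interior node of each short PPN of a DAG $\mathcal G$ has exactly one incoming and one outgoing edge in $\mathcal G$. Then the least cardinality of a locally valid EMP, and that of a delay-valid EMP, are both equal to*
$$n+\sum_{i<j}\max(K_{ij}-1,0).$$
*If $\mathcal G$ has no blocked node, this is also the least cardinality of a valid EMP. In each case an optimal EMP can be found in polynomial time.*

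**Proof.** A set of internal nodes is a cover if and only if, for each pair $(i,j)$, it contains the middle nodes of all but at most one of the $K_{ij}$ paths. At most one of these paths has no middle node. By hypothesis, different pairs with $K_{ij}\geq2$ involve different middle nodes. So the sum equals $\tau(\mathcal G)$, and a smallest cover can be chosen pair by pair.

Lemma 3.1 gives the lower bound $n+\tau(\mathcal G)$. Theorem 5.1 attains it for the first two notions. If $\mathcal G$ has no blocked node, then neither has its split digraph, and Theorem 5.2 attains it for valid EMPs. ∎

## 6 A tutorial example

Consider the DAG with 8 nodes and the 12 edges
$$(1,3),(1,6),(1,8),(2,4),(2,5),(2,8),(3,4),(3,5),(4,6),(5,7),(6,7),(7,8).$$
It has no short PPN, so we take $\mathcal D=\emptyset$.

Its longer PPNs have conflicting requirements. In isolation, the PPN formed by $1\to3\to4\to6$ and $1\to6$ has only one valid simple EMP, and this EMP measures node 4 [6]. Every valid simple EMP of the PPN formed by $2\to4\to6\to7$ and $2\to5\to7$ excites node 4.

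The values $a(1),\dots,a(8)$ are $0,0,1,2,2,1,5,1$. Thus $\Phi$ is largest when all of the nodes $3,\dots,8$ are matched. Among these matchings, the sum of the tails is smallest for
$$\mu=\{(1,6),(2,8),(3,4),(5,7)\}.$$
Algorithm 1 returns $\mathcal B=\{1,2,3,5\}$ and $\mathcal C=\{4,6,7,8\}$. The table confirms that there is no collision.

| Edge $(v,j)$ of $\mu$ | $\mathcal N_v^-$ | $\mathcal N_j^-$ | Anchors of these nodes |
|---|---|---|---|
| $(1,6)$ | none | $1,4$ | $1,3$ |
| $(2,8)$ | none | $1,2,7$ | $1,2,5$ |
| $(3,4)$ | $1$ | $2,3$ | $1,2,3$ |
| $(5,7)$ | $2,3$ | $5,6$ | $2,3,5,1$ |

Here 3 is the largest excited in-neighbor of 4, and 5 is the largest excited in-neighbor of 7. By Theorem 4.2 the EMP is also valid, and its cardinality 8 is minimal.

Node 7 is the only blocked node, so Algorithm 2 returns cardinality 9. The extra unit in Theorem 5.2 is thus unnecessary in this example.

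## 7 Example

For $n\ge12$, let $\mathcal L_n$ have the nodes $1,\dots,n$ and the following edges, whenever both ends exist:

* the path edges $(i,i+1)$;
* the chords $(i,i+3)$ for odd $i$;
* the chords $(i,i+5)$ for even $i$.

Every edge joins nodes of opposite parity, so there is no $(1,2)$-PPN and no $(2,3)$-PPN. The paths of length two from $i$ end at distinct nodes among $i+2$, $i+4$, $i+6$ and $i+8$, so there is no $(2,2)$-PPN either. By Theorem 5.2, $\mathcal L_n$ has a valid EMP of cardinality $n$.

Each chord is parallel to a segment of the path, so it lies in none of the induced trees of [7]. The algorithm of [7] excites the tail and measures the head of every such edge. It therefore both excites and measures each of the nodes $7,\dots,n-5$, and its EMP has cardinality at least $2n-11$.

For $n=25$ there are 45 edges. Algorithm 2 returns
$$\mathcal B=\{1,2,5,9,10,13,17,18,21\},$$
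with the other 16 nodes measured. The algorithm of [7] both excites and measures node 4 and the nodes $6,\dots,21$. Its cardinality is at least 42, while the minimum is 25.

**Comments about the cardinality of the EMP.** By Corollary 5.1, $\tau(\mathcal G)$ is the least size of a set $\mathcal D$ that serves all subdigraphs, for local validity and for delay-validity. For a single DAG outside the scope of Corollary 5.2, $n+\tau(\mathcal G)$ is only an upper bound. For example, the DAG with edges $(1,3),(2,3),(3,4),(1,4)$ has $\tau=1$. Yet $\mathcal B=\{1,2\}$, $\mathcal C=\{3,4\}$ is valid, and the algorithm of [7] finds it. When short PPNs are present, it is therefore worth running both methods.

## 8 Conclusion

For local identifiability, and for global identifiability of generic unit-delay networks among strictly proper ones, parallel paths of length at most two are the only reason why a node of a DAG may have to be both excited and measured. Once these short PPNs are covered, a single weighted matching assigns one signal to each remaining node. In particular, it gives a minimal EMP for every DAG without short PPNs, however its longer paths overlap.

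For generic identifiability with arbitrary proper modules, we have proved the same conclusion for DAGs without blocked nodes, which include all layered DAGs. It remains open whether every DAG without short PPNs has a valid EMP of cardinality $n$. By Lemma 3.2, a positive answer would give the bound $n+\tau(\mathcal G)$ for valid EMPs in all DAGs.
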